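# The Value of Timing in Algorithmic Collective Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective that wants a learning platform to deploy a target model can modify its data once, or it can vary its modifications as training approaches a deadline. We ask how much the second option lowers the critical mass when the firm runs gradient descent on a smooth convex risk and modifications are bounded. Over $T$ steps, the largest possible saving is exactly the factor $\sqrt{1+\frac13+\dots+\frac1{2T-1}}$. Our main result concerns models with $d$ parameters: the saving is bounded independently of $T$, and its largest value is $e^{\Theta(d)}$, compared with $\Theta(\sqrt d)$ for quadratic risks. The exponential growth comes from an effect that first appears in dimension four. From that dimension on, an arbitrarily small collective can make gradient descent increase the gradient norm of a convex risk by a fixed factor. In three or fewer dimensions this is impossible.

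## 1 Introduction

Digital platforms train models on data supplied by workers and consumers, and this gives those people a way to influence the result. Hardt, Mazumdar, Mendler-Dünner and Zrnic (2023) measure that influence by the *critical mass*, the smallest fraction of the population that can achieve a goal by coordinating changes to its own data.

For the goal of installing a target model, they study two kinds of strategy. The gradient-neutralizing strategy is fixed in advance and makes the target optimal for a convex learner. The gradient-control strategy changes at every step of gradient descent, and they introduce it to handle nonconvex losses. They do not compare the collective sizes that fixed and changing strategies need on the same problem.

For a convex risk, one might expect no difference. There are no barriers to cross, and the other users' data pull the model back with a force equal to the gradient of their risk. A collective that cannot match this force at the target seems unable to get there. In one dimension this reasoning is correct.

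In this work, we show that it fails in general, and we determine by how much. A collective can bring the model, at a chosen time, to a point where it is far too small to keep it.

### 1.1 Our contribution

We compare the critical mass for *holding* a target with the critical mass for *reaching* it at step $T$. The *value of timing* $A_T(d)$ is the largest ratio between the two over smooth convex problems with $d$ parameters.

**The deadline.** We prove that $A_T(d)^2\le 1+\frac13+\dots+\frac1{2T-1}$, with equality when $d\ge T$. In particular, a thousand steps can halve the critical mass.

**The dimension.** Our main result is that, for a universal constant $c>0$,
$$c\,e^{cd}\;\le\;\sup_T A_T(d)\;\le\;49\,d\,e^{3d}.$$
The upper bound needs no assumption on the condition number. The lower bound already holds for the log-sum-exp risks of log-linear models. We also show that a dimension of order $\ln\ln T$ is necessary and sufficient for $A_T(d)$ to be of order $\sqrt{\ln T}$.

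**Vanishing collectives.** Unperturbed gradient descent never increases the gradient norm of a smooth convex risk. We show that this property is stable against collectives of vanishing size if and only if $d\le3$.

### 1.2 Related work

Later work on the model of Hardt et al. studies the choice of learning algorithm (Ben-Dov et al., 2024), finite samples (Gauthier et al., 2025), and multiple collectives (Battiloro et al., 2026). In data poisoning, Suya et al. (2021) and Lu et al. (2023) bound the amount of data needed to make a target optimal or stationary. Farhadkhani et al. (2022) prove, in a federated model, that convergent gradient attacks are equivalent to static poisoning. These three papers concern what we call holding. Wang and Chaudhuri (2018) and Wang et al. (2019) study attacks on the final model of an online learner. To our knowledge, the worst-case ratio of the two critical masses has not been studied.

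The best bound we can extract from earlier work is for quadratic risks. There the ratio is dual to the path length of gradient descent (see Section 3.2), whose worst case is $\Theta(\sqrt d)$ by Gupta et al. (2021). The duality relies on linear dynamics.

Our techniques are closest to last-iterate analyses of the subgradient method, which concern function values and have no adversarial bias in the gradients. Our potential adapts the comparison of suffix averages of Shamir and Zhang (2013). The triangular example in Theorem 1 is in the style of Harvey et al. (2019) and Zamani and Glineur (2023). Beretta et al. (2026) remove the logarithmic loss of that method in fixed dimension by selecting last visits to levels and bounding the angles between them. Our proof of Theorem 2 has the same outline, with a different potential and a different counting argument. Their loss is linear in $d$, whereas ours is exponential.

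The threshold at dimension four has a geometric ancestor. Critical values of the distance to a closed set form a null set in $\mathbb R^2$ and $\mathbb R^3$, but need not in $\mathbb R^4$ (Ferry, 1976; Fu, 1985). The failure is of the kind discovered by Whitney (1935). Our radial sets are modelled on Ferry's inequality for critical points, and Claim A.3 is a finite form of the associated Sard-type theorem. The new step is to show that this geometry governs perturbed gradient descent.

## 2 Problem formulation

A fraction $\alpha$ of a population with distribution $\mathcal P_0$ forms a collective. At step $t$ it reports data with distribution $\mathcal P_t^*$, and the firm takes a gradient step on $\alpha\mathcal P^*_t+(1-\alpha)\mathcal P_0$. Write $g_{\mathcal P}(\theta)=\mathbb E_{z\sim\mathcal P}\nabla\ell(\theta;z)$, and let $L$ be the base risk, so that $\nabla L=g_{\mathcal P_0}$. The update is
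$$\theta_{t+1}=\theta_t-\eta\big(\nabla L(\theta_t)+\alpha\delta_t\big),\qquad \delta_t=g_{\mathcal P_t^*}(\theta_t)-g_{\mathcal P_0}(\theta_t).\tag{1}$$
We assume that $L:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth, and that $0<\eta\le1/\beta$. Norms are Euclidean. Unless we say otherwise, $\theta_0$ minimizes $L$. Success for a target $\theta^*$ is $S_T(\alpha)=-\|\theta_T-\theta^*\|$.

**Definition 1 (Budget).** The collective has budget $G$ if the shifts $\delta_t$ it can produce are exactly the vectors of norm at most $G$.

For example, take $\ell(\theta;z)=L(\theta)-\langle\theta,z\rangle$ with centered base data, and let each participant move their data point by at most $G$. Every base risk arises in this way, so our constructions need only changes to data. If the available shifts are merely contained in the ball, our upper bounds on $\|\nabla L(\theta_T)\|$ still apply.

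**Definition 2 (Two critical masses).** The *holding mass* $\alpha_{\rm hold}(\theta^*)$ is the smallest $\alpha$ for which some shift makes $\theta^*$ a fixed point of (1). The *reaching mass* $\alpha_T(\theta^*)$ is the smallest $\alpha$ for which some strategy achieves $S_T(\alpha)=0$, or $\infty$ if there is none.

By (1),
$$\alpha_{\rm hold}(\theta^*)=\|\nabla L(\theta^*)\|/G.$$
This is the bound in Corollary 8 of Hardt et al. for a gradient-neutralizing distribution that uses the whole budget.

**Definition 3 (Value of timing).** $A_T(d)$ is the supremum of $\alpha_{\rm hold}(\theta^*)/\alpha_T(\theta^*)$ over all problems in dimension $d$ and all targets with $0<\alpha_{\rm hold}(\theta^*)\le1$.

**Why a deadline?** If $\theta_t\to\theta^*$, then (1) forces $\|\nabla L(\theta^*)\|\le\alpha G$. So no convergent strategy, including gradient control, can improve on the holding mass. But a firm that trains for $T$ steps and then freezes its model deploys $\theta_T$ whether or not it is an equilibrium.

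## 3 Collective action with a deadline

Our examples use the projection risk of a compact convex set $K$, familiar from structured prediction (Blondel, 2019):
$$F_K(\theta)=\max_{p\in K}\Big(\langle\theta,p\rangle-\tfrac12\|p\|^2\Big).$$
It is convex and $1$-smooth, and its gradient is the Euclidean projection $\Pi_K$. We describe strategies with $\eta=1$ and call $-\alpha\delta_t$ the collective's *push*.

### 3.1 The role of the horizon

Two steps already show the effect. Let $K$ be the triangle with vertices $(0,0)$, $(0,\frac23)$ and $\theta^*=(\frac{\sqrt8}3,\frac23)$. From the origin, the unit pushes $(0,1)$ and $(\frac{\sqrt8}3,\frac13)$ lead to $\theta^*$. Holding the model there takes a push of length $\sqrt{4/3}$.

In general, let $H_T=\sum_{k=0}^{T-1}\frac1{2k+1}=\frac12\ln T+O(1)$.

**Theorem 1.** *From any initial point, every strategy satisfies*
$$\|\nabla L(\theta_T)\|^2\le\|\nabla L(\theta_0)\|^2+\alpha^2G^2H_T.$$
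*Moreover, $A_T(d)\le\sqrt{H_T}$, with equality whenever $d\ge T$.*

The extremal strategy uses as many dimensions as steps. We next ask what happens when the model is fixed and the horizon grows.

### 3.2 The role of the dimension

For a quadratic risk with Hessian $B$ and a unit vector $w$, unrolling (1) shows that the largest attainable value of $\langle w,\nabla L(\theta_T)\rangle$ is
$$\alpha G\sum_{k<T}\|\eta B(I-\eta B)^kw\|.$$
The sum is the length of a gradient descent path. The gain is at most $\sqrt d$, because each coordinate of the gradient in the eigenbasis stays in $[-\alpha G,\alpha G]$. A general convex risk has no such basis, yet the gain is still bounded.

**Theorem 2.** *For all $T$ and $d$, we have $A_T(d)\le49\,d\,e^{3d}$.*

The exponential dependence is necessary. The strategy that shows this uses sets of the following kind.

**Definition 4 (Radial set).** A set $C\subset\mathbb R^d\setminus\{0\}$ is *radial* if $\langle p,q\rangle<\|p\|^2$ for all distinct $p,q\in C$.

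Let $C$ be compact and radial, and let $K=\operatorname{conv}(C\cup\{0\})$. Then $\Pi_K(sp)=p$ for all $p\in C$ and $s\ge1$. Left alone, gradient descent on $F_K$ therefore slides down the ray through $p$ with constant gradient $p$.

**Ray-switching strategy.** Choose points $p_1,\dots,p_N\in C$ with consecutive points close together. Divide time into $N$ phases, each half as long as the one before. During phase $i$, push the model toward the unperturbed trajectory that descends the ray through $p_i$ and arrives at $p_i$ at the deadline.

The required push is proportional to the spacing of the points, while the final gradient is $p_N$. So the collective needs a radial curve along which the norm grows substantially.

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $d\ge1$ and $T\ge2$,*
$$A_T(d)\ge c\,\min\big\{e^{cd},\sqrt{\ln T}\big\}.$$

The three theorems translate into bounds on success and critical mass.

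**Corollary 4.** *Let $M=\min\{\sqrt{H_T},\,49de^{3d}\}$. For every target and every strategy,*
$$S_T(\alpha)\le-\frac G\beta\big(\alpha_{\rm hold}(\theta^*)-M\alpha\big).$$
*In particular, $\alpha_T(\theta^*)\ge\alpha_{\rm hold}(\theta^*)/M$. As $d\to\infty$, we have $\sup_TA_T(d)=e^{\Theta(d)}$.*

The exponential saving also occurs for the negative log-likelihood of a log-linear model.

**Proposition 5.** *There is a universal constant $c>0$ with the following property. For every $d\ge4$, there are a finite set $C\subset\mathbb R^d$, a temperature $\tau>0$, a budget, a target and a deadline such that the base risk*
$$L(\theta)=\tau\ln\sum_{p\in C}e^{\langle\theta,p\rangle/\tau}$$
*satisfies $\alpha_{\rm hold}/\alpha_T\ge ce^{cd}$.*

## 4 Collective action at vanishing size

We now let training start at any non-stationary point. The quantity $\|\nabla L(\theta_t)\|/G$ is the size of a collective that could hold the current model. Without interference it never increases. We ask whether a much smaller collective can raise it by a fixed factor.

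**Definition 5 (Amplification).** Let
$$\Gamma(d)=\lim_{\varepsilon\downarrow0}\ \sup\frac{\|\nabla L(\theta_T)\|}{\|\nabla L(\theta_0)\|},$$
where the supremum is over all problems in dimension $d$, initial points, deadlines $T\ge0$ and strategies with $0<\alpha G\le\varepsilon\|\nabla L(\theta_0)\|$.

**Theorem 6.** *We have $\Gamma(d)=1$ if and only if $d\le3$. There is a universal constant $\lambda>1$ such that $\lambda^{\lfloor d/4\rfloor}\le\Gamma(d)\le e^{3d}$ for all $d$.*

For $d\ge4$, one risk and one target work for all collective sizes. As the collective shrinks, it needs a longer run from a more distant initial point.

This also explains Theorem 3. Each block of four coordinates multiplies the gradient by $\lambda$, however large the gradient already is relative to the push. The collective then moves on to a fresh block.

## 5 Discussion

Timing gives an advantage that no universal constant bounds, but the advantage builds slowly. Theorem 1 caps it below $3.4$ for runs of up to $10^9$ steps, and an exponential saving needs a doubly exponential horizon. At realistic horizons, the static critical mass of Hardt et al. is therefore within a small factor of a lower bound for every adaptive strategy on a convex problem.

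The advantage also depends on knowing the deadline. The descent lemma gives
$$L(\theta_{t+1})\le L(\theta_t)-\tfrac\eta2\|\nabla L(\theta_t)\|^2+\tfrac\eta2\alpha^2G^2.$$
Summing from a minimizer shows that at most a fraction $(\alpha/\alpha_{\rm hold})^2$ of the iterates $\theta_0,\dots,\theta_{T-1}$ can equal the target. Information about a firm's release schedule can thus substitute for members.

Our lower bounds are worst-case constructions for exact gradients. We have not determined the constant in the exponent of $e^{\Theta(d)}$, and we do not know whether binary logistic regression admits an exponential saving.

## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
- C. Battiloro, P. Greiner, D. Rancati, B. Nestor, O. Amezgar, F. Dominici. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.
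- O. Ben-Dov, J. Fawkes, S. Samadi, A. Sanyal. The role of learning algorithms in collective action. *ICML*, 2024.
- G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.
- M. Blondel. Structured prediction with projection oracles. *NeurIPS*, 2019.
- P. Delsarte, J.-M. Goethals, J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.
- S. Farhadkhani, R. Guerraoui, L.-N. Hoang, O. Villemaud. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022.
- S. Ferry. When $\varepsilon$-boundaries are manifolds. *Fund. Math.* 90, 1976.
- J. Fu. Tubular neighborhoods in Euclidean spaces. *Duke Math. J.* 52, 1985.
- E. Gauthier, F. Bach, M. Jordan. Statistical collusion by collectives on learning platforms. *ICML*, 2025.
- C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR* 22, 2021.
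- M. Hardt, E. Mazumdar, C. Mendler-Dünner, T. Zrnic. Algorithmic collective action in machine learning. *ICML*, 2023. arXiv:2302.04262.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- F. Suya, S. Mahloujifar, A. Suri, D. Evans, Y. Tian. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- Y. Wang, K. Chaudhuri. Data poisoning attacks against online learning. arXiv:1808.08994, 2018.
- Y. Wang, S. Jha, K. Chaudhuri. An investigation of data poisoning defenses for online learning. arXiv:1905.12121, 2019.
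- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A Proofs

We use two published facts. First, a convex $1$-smooth function $F$ satisfies
$$F(x)\ge F(x')+\langle\nabla F(x'),x-x'\rangle+\tfrac12\|\nabla F(x)-\nabla F(x')\|^2\tag{2}$$
for all $x,x'$ (Nesterov, 2004, Theorem 2.1.5). Adding (2) to its copy with $x$ and $x'$ exchanged shows that $x\mapsto x-\nabla F(x)$ is nonexpansive.

Second, the interval $[0,1]$ with the metric $|s-t|^{1/2}$ has a bi-Lipschitz embedding into $\mathbb R^3$, as a generalized von Koch curve (Assouad, 1983). After translating and scaling, this gives $b\in(0,1]$ and $\varphi:[0,1]\to\mathbb R^3$ with $\varphi(0)=0$ and
$$b|s-t|\le\|\varphi(s)-\varphi(t)\|^2\le|s-t|.\tag{3}$$

Call $x_0,\dots,x_T$ a *$\rho$-trajectory* of a convex $1$-smooth function $F$ if
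$$x_{t+1}=x_t-\nabla F(x_t)+u_t,\qquad\|u_t\|\le\rho.$$

**Lemma 7.** *For every $\rho>0$, $A_T(d)$ is the supremum of $\|\nabla F(x_T)\|/\rho$ over all $\rho$-trajectories in $\mathbb R^d$ with $\nabla F(x_0)=0$. It is at least $1$ and is nondecreasing in $T\ge1$ and in $d$.*

*Proof.* Given (1), put $a=\alpha G/\rho$, $x_t=\theta_t/(\eta a)$ and $F(x)=L(\eta ax)/(\eta a^2)$. Then $F$ is convex and $1$-smooth, $(x_t)$ is a $\rho$-trajectory, and
$$\|\nabla F(x_t)\|/\rho=\|\nabla L(\theta_t)\|/(\alpha G)=\alpha_{\rm hold}(\theta_t)/\alpha.$$
Conversely, a $\rho$-trajectory is a run of (1) with $L=F$, $\eta=1$, $G=\max\{\rho,\|\nabla F(x_T)\|\}$ and $\alpha=\rho/G$. This proves the formula.

One push on $F(x)=\|x\|^2/2$ gives ratio $1$. Waiting at $x_0$ and adding unused coordinates give monotonicity. ∎

The same rescaling applies from any initial point, so we prove all upper bounds for $1$-trajectories.

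### A.1 Proof of Theorem 1

**Upper bound.** Fix a $1$-trajectory and index it backward from the deadline:
$$\gamma_k=\nabla F(x_{T-k}),\quad y_k=x_{T-k}-\gamma_k,\quad f_k=F(x_{T-k})-\tfrac12\|\gamma_k\|^2,\quad v_k=u_{T-k-1}.$$
The update rule and (2) become
$$y_{k+1}=y_k+\gamma_k-v_k,\qquad f_k\ge f_j+\langle\gamma_j,y_k-y_j\rangle.$$
Both relations survive subtracting $y_0$ from every $y_k$ and $f_0$ from every $f_k$. So assume $y_0=0$ and $f_0=0$.

Put $D_k=\langle\gamma_k,y_k\rangle-f_k$. Comparing with index $0$ gives $D_k\ge0$, and for all $j,k$,
$$f_k\ge\langle\gamma_j,y_k\rangle-D_j.\tag{4}$$
For $k\ge1$, define
$$m_k=\frac{y_k}k,\qquad e_k=\gamma_k-m_k,\qquad\sigma_k=\frac{2D_k}k,\qquad V_k=\frac{2f_k}k-\|m_k\|^2.$$
Set $e_0=0$, $\sigma_0=0$ and $V_0=\|\gamma_0\|^2$. Expanding $\|e_k\|^2$ shows that, for all $k$,
$$V_k=\|\gamma_k\|^2-\|e_k\|^2-\sigma_k\le\|\gamma_k\|^2.\tag{5}$$

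**Claim A.1.** *For $0\le k<T$,*
$$V_{k+1}\ge V_k-\frac1{2k+1}\qquad\text{and}\qquad(k+1)V_{k+1}\ge kV_k+\|\gamma_k\|^2-1.$$

*Proof.* The recursion gives $(k+1)(\gamma_k-m_{k+1})=ke_k+v_k$. Bounding $f_{k+1}$ by (4) with $j=k$, we obtain
$$V_{k+1}\ge2\langle\gamma_k,m_{k+1}\rangle-\|m_{k+1}\|^2-\frac{2D_k}{k+1}=\|\gamma_k\|^2-\frac{\|ke_k+v_k\|^2}{(k+1)^2}-\frac{k\sigma_k}{k+1}.$$
We have $\|ke_k+v_k\|\le k\|e_k\|+1$. Since $k^2+(2k+1)=(k+1)^2$, Cauchy–Schwarz gives
$$(k\|e_k\|+1)^2\le(k+1)^2\Big(\|e_k\|^2+\frac1{2k+1}\Big).$$
Together with (5) and $\sigma_k\ge0$, this yields the first inequality. Using $(k\|e_k\|+1)^2\le(k+1)(k\|e_k\|^2+1)$ instead yields the second. ∎

Summing the first inequality and using (5),
$$\|\gamma_0\|^2=V_0\le V_T+H_T\le\|\gamma_T\|^2+H_T.$$
This proves both upper bounds in the theorem.

**Equality.** Index the coordinates of $\mathbb R^T$ by $j=0,\dots,T-1$. Let $a_j=(2j+1)^{-2}$ for $j<T$, let $a_T=0$, and put $c_j=\sqrt{a_j-a_{j+1}}$. For $0\le k\le T$, define vectors $\gamma_k,y_k,v_k$ whose coordinates vanish for $j<k$ and, for $j\ge k$, equal
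$$(\gamma_k)_j=(j+1)c_j,\qquad(y_k)_j=k(j+1-k)c_j,\qquad(v_k)_j=(2k+1)c_j.$$
For $k<T$, we have $\|v_k\|^2=(2k+1)^2a_k=1$. The identity
$$k(j+1-k)+(j+1)-(2k+1)=(k+1)(j-k)$$
gives $y_{k+1}=y_k+\gamma_k-v_k$.

Let $K=\operatorname{conv}\{\gamma_0,\dots,\gamma_T\}$. The product $\langle\gamma_i-\gamma_k,y_k\rangle$ is zero for $i\le k$ and nonpositive for $i>k$. Hence $\Pi_K(\gamma_k+y_k)=\gamma_k$. It follows that $x_{T-k}=\gamma_k+y_k$ is a $1$-trajectory of $F_K$. It starts at $x_0=0$, where the gradient is $\gamma_T=0$. Summation by parts gives
$$\|\nabla F_K(x_T)\|^2=\sum_{j<T}(j+1)^2(a_j-a_{j+1})=\sum_{j<T}(2j+1)a_j=H_T.$$
Lemma 7 completes the proof. ∎

### A.2 Proof of Theorem 2

We keep the notation of the upper bound in Section A.1. The idea is to select one gradient of each size and show that gradients of different sizes point in different directions.

**Claim A.2.** *Let $r_0\ge\max\{1,\|\gamma_T\|\}$, and suppose that $\Lambda=\ln(\|\gamma_0\|/r_0)>0$. There is a piecewise constant family of unit vectors $\xi_s\in\mathbb R^d$, $0<s\le\Lambda$, such that*
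$$\langle\xi_s,\xi_t\rangle\le e^{-|s-t|}+\frac3{r_0}e^{-\min(s,t)}.\tag{6}$$

*Proof.* For $r_0<r\le\|\gamma_0\|$, let $k(r)$ be the largest index with $V_k\ge r^2$. It exists because $V_0\ge r^2$. It is less than $T$ by (5), and it is nonincreasing in $r$.

At $k=k(r)$ we have $V_{k+1}<r^2\le V_k$. The second inequality of Claim A.1, combined with (5), therefore gives
$$r^2\le\|\gamma_k\|^2\le r^2+1,\qquad\|e_k\|^2+\sigma_k\le1.\tag{7}$$

Now let $r\le r'$, $k=k(r)$ and $j=k(r')$, so that $j\le k$. If $k\ge1$, then (4) and $f_k=\langle\gamma_k,y_k\rangle-D_k$ give
$$\langle\gamma_j-\gamma_k,m_k\rangle\le\frac{D_j-D_k}k\le\frac{j\sigma_j}{2k}\le\frac12.$$
Since $\gamma_k=m_k+e_k$ and $\|e_k\|\le1$, it follows that
$$\langle\gamma_j,\gamma_k\rangle\le\|\gamma_k\|^2+\|\gamma_j\|+\|\gamma_k\|+\tfrac12.$$
This also holds when $k=0$, because then $j=0$.

Divide by $\|\gamma_j\|\|\gamma_k\|$. By (7), we have $\|\gamma_j\|\ge r'$ and $r\le\|\gamma_k\|\le r+\frac1{2r}$, so
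$$\frac{\langle\gamma_j,\gamma_k\rangle}{\|\gamma_j\|\|\gamma_k\|}\le\frac r{r'}+\frac1r+\frac1{r'}+\frac1{rr'}\le\frac r{r'}+\frac3r.$$
Let $\xi_s$ be the unit vector in the direction of $\gamma_{k(r_0e^s)}$. ∎

We bound $\Lambda$ by the degree-two case of the positivity method for spherical codes (Delsarte et al., 1977). Write $\kappa(s,t)=\langle\xi_s,\xi_t\rangle$. The positive semidefinite matrix $\int\xi_s\xi_s^\top ds$ has trace $\Lambda$, so
$$\iint\kappa=\Big\|\int\xi_s\,ds\Big\|^2\ge0,\qquad\iint\kappa^2=\Big\|\int\xi_s\xi_s^\top ds\Big\|_F^2\ge\frac{\Lambda^2}d.$$
The function $z\mapsto z^2+z$ is nonpositive on $[-1,0]$. On $[0,1]$ it is increasing and $3$-Lipschitz. Hence (6) implies
$$\frac{\Lambda^2}d\le\iint\Big(e^{-2|s-t|}+e^{-|s-t|}+\frac9{r_0}e^{-\min(s,t)}\Big)ds\,dt\le3\Lambda+\frac{18\Lambda}{r_0}.$$
Thus, for every $r_0\ge\max\{1,\|\gamma_T\|\}$,
$$\|\gamma_0\|\le r_0\exp(3d+18d/r_0).\tag{8}$$
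When $\gamma_T=0$, take $r_0=18d$ and use $18e<49$. ∎

### A.3 Proof of Theorem 3

We first analyze the ray-switching strategy. The error $\epsilon$ below is needed only for Proposition 5.

**Lemma 8.** *Let $F$ be convex and $1$-smooth, let $m\ge1$ be an integer, and let $p_0,\dots,p_N\in\mathbb R^d$. Suppose that, for $1\le i\le N$ and all $s\ge m$,*
$$\|p_i-p_{i-1}\|\le\rho/2,\qquad\|\nabla F(sp_i)-p_i\|\le\epsilon.$$
*Then some $(\rho+\epsilon)$-trajectory goes from $2^Nmp_0$ to $mp_N$ in $(2^N-1)m$ steps.*

*Proof.* Phase $i$ has $n=2^{N-i}m$ steps and takes $2np_{i-1}$ to $np_i$. To construct it, put $z_s=(2n-s)p_i$ for $0\le s\le n$. The phase starts within distance $n\rho$ of $z_0$.

Suppose that after $s<n$ steps the iterate $x$ is within $(n-s)\rho$ of $z_s$. The point $z_s-\nabla F(z_s)$ is within $\epsilon$ of $z_{s+1}$. By nonexpansiveness, $x-\nabla F(x)$ is within $(n-s)\rho+\epsilon$ of $z_{s+1}$. A push of length at most $\rho+\epsilon$ reduces this distance to at most $(n-s-1)\rho$. After $n$ steps the iterate is $z_n=np_i$. ∎

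Next we build the radial curve.

**Lemma 9.** *There are universal constants $\lambda>1$ and $C_0$ such that, for every $n\ge1$, some continuous curve in $\mathbb R^{4n}$ has radial image, starts at norm $1$, and ends at norm $\lambda^n$. Its endpoints are joined by a sequence of at most $C_0\lambda^{2n}$ of its points with consecutive distances at most $1$.*

*Proof.* **One block.** With $\varphi$ and $b$ from (3), define $Q:[0,1]\to\mathbb R^4$ by
$$Q(s)=\frac1{\sqrt2}\Big(\varphi(s),\ \sqrt{2+bs/2-\|\varphi(s)\|^2}\Big).$$
Then $\|Q(s)\|^2=1+bs/4$. Put $\lambda=\sqrt{1+b/4}$. For $s\ne t$,
$$\|Q(s)-Q(t)\|^2\ge\tfrac b2|s-t|>\|Q(t)\|^2-\|Q(s)\|^2.$$
This rearranges to $\langle Q(s),Q(t)\rangle<\|Q(s)\|^2$, so the image of $Q$ is radial.

The expression under the square root is at least $1$, and it changes by at most $3|s-t|^{1/2}$ between $s$ and $t$. Hence
$$\|Q(s)-Q(t)\|^2\le\tfrac12\big(1+\tfrac94\big)|s-t|\le2|s-t|.\tag{9}$$

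**Joining blocks.** Split $\mathbb R^{4n}$ into orthogonal four-dimensional blocks $E_0,\dots,E_{n-1}$, and let $Q_i$ be a copy of $\lambda^iQ$ in $E_i$. Join consecutive copies by the quarter circles
$$\cos\psi\;Q_i(1)+\sin\psi\;Q_{i+1}(0),\qquad0<\psi<\pi/2,$$
on which the norm is constantly $\lambda^{i+1}$.

Let $p\ne q$ lie on the resulting curve. If they lie on the same quarter circle, their norms are equal, so $\langle p,q\rangle<\|p\|^2$. Otherwise there is at most one block in which both have a nonzero component. If there is none, then $\langle p,q\rangle=0$.

Suppose that this block is $E_i$. The two components have the form $a\hat p$ and $a'\hat q$, where $a,a'\in(0,1]$, the points $\hat p,\hat q$ lie on $Q_i$, $\|\hat p\|=\|p\|$ and $\|\hat q\|=\|q\|$. Thus $\langle p,q\rangle=aa'\langle\hat p,\hat q\rangle$. If $\hat p\ne\hat q$, this is less than $\|p\|^2$ because $Q_i$ is radial. If $\hat p=\hat q$, then $p\ne q$ forces $aa'<1$, and the conclusion is the same.

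Finally, by (9), $\lceil2\lambda^{2i}\rceil$ steps of length at most $1$ traverse $Q_i$. Another $\lceil2\lambda^{i+1}\rceil$ steps traverse the following quarter circle. Summing over $i$ gives the count. ∎

To prove the theorem, let $p_1,\dots,p_N$ be the sequence from Lemma 9. Put $p_0=0$ and $K=\operatorname{conv}\{p_0,\dots,p_N\}$. Radiality gives $\langle q-p_i,p_i\rangle\le0$ for all $q\in K$, so $\nabla F_K(sp_i)=p_i$ for $s\ge1$.

Apply Lemma 8 with $m=1$, $\rho=2$ and $\epsilon=0$. It gives a $2$-trajectory from the minimizer $0$ to $p_N$ in fewer than $2^N$ steps, and the final gradient has norm $\lambda^n$. By Lemma 7,
$$A_T(d)\ge\lambda^n/2\qquad\text{whenever }4n\le d\text{ and }C_0\lambda^{2n}\le\log_2T.$$
Take the largest such $n\ge1$. If there is none, take $n=0$, for which the bound holds because $A_T(d)\ge1$. One of the two conditions fails for $n+1$, so
$$\lambda^{n+1}\ge\min\Big\{\lambda^{d/4},\sqrt{(\log_2T)/C_0}\Big\}.$$
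The theorem follows. ∎

### A.4 Proof of Corollary 4

Theorems 1 and 2 and Lemma 7 give $\|\nabla L(\theta_T)\|\le M\alpha G$. By smoothness,
$$\beta\|\theta_T-\theta^*\|\ge\|\nabla L(\theta^*)\|-M\alpha G,$$
which is the bound on success. The last statement combines Theorems 2 and 3. ∎

### A.5 Proof of Proposition 5

Let $n=\lfloor d/4\rfloor$, and take $p_1,\dots,p_N$ from Lemma 9. Let $C$ consist of these points together with $\pm\frac12$ times each standard basis vector. Set $\tau=\max_{p\in C}\|p\|^2$.

The Hessian of $L$ is $1/\tau$ times the covariance of a distribution on $C$, so $L$ is convex and $1$-smooth. The added basis vectors make $L$ coercive, so it has a minimizer $\theta_0$.

By radiality and $\|p_i\|\ge1$, the point $p_i$ is the unique maximizer of $\langle p_i,\cdot\rangle$ on $C$. Hence $\nabla L(sp_i)\to p_i$ as $s\to\infty$. Choose $m$ so large that $\|\nabla L(sp_i)-p_i\|\le\frac12$ for all $i\ge1$ and $s\ge m$, and that $p_0=\theta_0/(2^Nm)$ has norm at most $\frac12$.

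Lemma 8 with $\rho=3$ and $\epsilon=\frac12$ gives a $\frac72$-trajectory from $\theta_0$ to $mp_N$. Its final gradient has norm at least $\lambda^n-\frac12\ge\lambda^n/2$. Realizing this trajectory as in Lemma 7 gives $\alpha_{\rm hold}/\alpha_T\ge\lambda^n/7$. ∎

### A.6 Proof of Theorem 6

Taking $T=0$ shows that $\Gamma(d)\ge1$. After rescaling to a $1$-trajectory, the condition in Definition 5 reads $r_0:=\|\gamma_T\|\ge1/\varepsilon$. So (8) gives $\Gamma(d)\le e^{3d}$.

**Consider $d\ge4$.** Let $K$ be the convex hull of the origin and the curve of Lemma 9 with $n=\lfloor d/4\rfloor$. For any $\rho>0$, uniform continuity provides points $p_0,\dots,p_N$ along the curve, from its start to its end, with spacing at most $\rho/2$. Lemma 8 gives a $\rho$-trajectory of $F_K$ from $2^Np_0$ to $p_N$. The gradient norm is $1$ at the first point and $\lambda^n$ at the last. Since $\rho$ is arbitrary, $\Gamma(d)\ge\lambda^n>1$.

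**Consider $d\le3$.** Let $\nu(a)$ be the largest size of a subset $X$ of a closed planar square of side $a$ that admits an injective labelling $\iota:X\to\mathbb Z$ with
$$|\iota(x)-\iota(x')|\le\|x-x'\|^2\quad\text{for all }x,x'\in X.$$
Clearly $\nu(a)\le2a^2+1$.

**Claim A.3.** *As $a\to\infty$, we have $\nu(a)/a^2\to0$.*

*Proof.* Fix an integer $q\ge2$. Divide a square of side $a=q^k$, $k\ge1$, into $q^2$ equal closed cells. If some cell misses $X$, then $|X|\le(q^2-1)\nu(a/q)$.

Otherwise, any two points of $X$ are joined by at most $q$ moves between points of $X$ in equal or touching cells. Each move changes the label by at most $8a^2/q^2$. The labels are distinct integers, so $|X|\le8a^2/q+1\le9a^2/q$.

The ratios $w_k=\nu(q^k)/q^{2k}$ therefore satisfy
$$w_k\le\max\{9/q,\ (1-q^{-2})w_{k-1}\}.$$
Hence $w_k\le9/q$ for some $k$. Covering a large square by squares of side $q^k$ gives $\limsup_{a\to\infty}\nu(a)/a^2\le9/q$. Since $q$ is arbitrary, the claim follows. ∎

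Take a $1$-trajectory with $r_0=\|\gamma_T\|\ge1$ and $\Lambda=\ln(\|\gamma_0\|/r_0)>0$. Regard the vectors $\xi_s$ of Claim A.2 as points of the unit sphere in $\mathbb R^3$, and put $\Lambda'=\min\{\Lambda,1\}$. For $s,t\in(0,\Lambda']$, inequality (6) gives
$$\|\xi_s-\xi_t\|^2\ge2\big(1-e^{-|s-t|}\big)-\frac6{r_0}\ge|s-t|-\frac6{r_0}.$$
Let $s_i=12i/r_0$ for $1\le i\le N=\lfloor\Lambda'r_0/12\rfloor$. Then
$$\|\xi_{s_i}-\xi_{s_j}\|^2\ge6|i-j|/r_0.$$

Move these points radially onto the boundary of the cube $[-1,1]^3$. Distances do not decrease, because the inverse map is the nearest-point projection onto the unit ball. Now scale by $\sqrt{r_0/6}$. Each of the six faces has side at most $\sqrt{r_0}$, and the indices $i$ are an admissible labelling of the points on it. Thus $N\le6\nu(\sqrt{r_0})$, and
$$\min\{\Lambda,1\}\le\frac{12\big(6\nu(\sqrt{r_0})+1\big)}{r_0}.$$
The right side depends only on $r_0$, and by Claim A.3 it tends to zero as $r_0\to\infty$. Hence $\Gamma(d)=1$. ∎
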